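# CLUSTERED AUDIT CALENDARS FOR NO-HARM MODEL UPDATES UNDER EXOGENOUS DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model update is harmful if deployment ends with more cumulative decision regret than never updating. We determine, up to logarithmic factors, how many labels are needed to control this event. An operator may route each of $T$ rounds to an incumbent or a candidate. Regrets are bounded, and the stream drifts arbitrarily but does not react to the operator. The probability of harm must be at most $\alpha$, and expected regret may exceed the candidate's by at most $\varepsilon T$. For small $\alpha$, $\varepsilon\lesssim1/\log(1/\alpha)$ and $T\ge\varepsilon^{-2}$, independent audits with predeclared probabilities need $\Omega(1/(\alpha\varepsilon^2\log(1/\alpha)))$ labels. This class includes the uniform audits of the E-REACT framework. We then construct a clustered audit calendar that needs only $O(L^8/\varepsilon^2)$ labels, where $L=\log(1/(\alpha\varepsilon))$, provided $T\gtrsim L^9/(\alpha\varepsilon^2)$. The calendar is drawn before deployment and audits every round with the same probability. Correlation between audits alone therefore reduces the dependence on $1/\alpha$ from nearly linear to polylogarithmic. In the range of the lower bound, no audit policy, even one that reacts to outcomes, improves the label or horizon requirement by more than a power of $L$.

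## 1 INTRODUCTION

A system that turns cost forecasts into routes or allocations is judged by the regret its decisions accumulate. When its predictor is replaced, the operator wants the benefit of the new model and an assurance of not ending worse off. Both depend on true costs, which are seen only in audited rounds.

E-REACT (Anonymous, 2026) treats this problem with a regret monitor and a promotion gate. It audits by independent uniform coins, and it supports this choice with a detection-delay bound and a minimax theorem for the second moment of its estimator. Its adaptation experiments count *harmful endpoints*, the streams on which adapting ends with more regret than not adapting. No guarded stream is harmed. Its promotion theorem, however, concerns a different event: promoting a candidate that is no better during the shadow test. A candidate can pass that test correctly and lose its advantage afterwards. We ask what it costs to control harmful endpoints themselves, and whether uniform coins remain a good design.

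Several lines of work come close. With full feedback, expected regret to a baseline can be kept nearly constant while competing with other experts (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011; Sani et al., 2014; Hu et al., 2026). Conservative bandits protect a baseline up to a slack that grows with time (Wu et al., 2016). Balachandran (2026) determines the label cost of certifying an update on an i.i.d. stream. For ordinary regret under a label budget, independent coins are minimax optimal in order (Cesa-Bianchi et al., 2005). In change detection they can be improved by reacting to outcomes (Banerjee & Veeravalli, 2013). None of these results bounds the probability of any realized harm under both arbitrary drift and a label budget.

**Contributions.** We write $L=\log(1/(\alpha\varepsilon))$. All results concern exogenous streams and a known horizon. The lower bounds assume small $\alpha$, $\varepsilon\lesssim1/\log(1/\alpha)$ and $T\ge\varepsilon^{-2}$. The upper bounds may switch models in any round.

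**(i) A lower bound for evenly spread audits.** Every outcome-oblivious policy in the sense of Anonymous (2026) needs nearly $1/(\alpha\varepsilon^2)$ labels, whatever rule chooses the deployed model. One abrupt reversal of the candidate's advantage suffices to force this. For $T\gtrsim L^2/(\alpha\varepsilon^2)$, uniform coins attain the bound up to logarithms.

**(ii) A calendar that removes the factor $1/\alpha$.** For $T\gtrsim L^9/(\alpha\varepsilon^2)$, a random set of $O(L^8/\varepsilon^2)$ rounds suffices. It is independent of the stream and has equal inclusion probabilities.

**(iii) Near-optimality among all policies.** Every audit policy needs $\Omega(\log(1/\alpha)/\varepsilon^2)$ labels and a horizon of $\Omega(1/(\alpha\varepsilon^2\log(1/\alpha)))$.

## 2 DEPLOYMENT FRAMEWORK

**Routing and gain.** Let $Y_t(f)\in[0,1]$ be the clipped decision regret of model $f$ in round $t\le T$. The advantage of the candidate $f'_t$ over the incumbent $f$ is $d_t=Y_t(f)-Y_t(f'_t)\in[-1,1]$. The operator sets $a_t=1$ to route round $t$ to the candidate and $a_t=0$ otherwise. Define

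$$S_t=\sum_{s\le t}d_s,\qquad G_t=\sum_{s\le t}a_sd_s.$$

Thus $G_T$ is the regret saved relative to never updating. An audit, $A_t=1$, reveals the cost vector and hence $d_t$ after the round. The choices $A_t$ and $a_t$ may depend on features, earlier audits, and a private random seed.

**Exogenous drift.** The stream is arbitrary but independent of the seed, so we may treat it as deterministic. The candidate may be the output of a whole adaptation procedure, such as E-REACT, run in shadow with its own labels and randomness.

Our lower bounds use a two-action problem with a constant feature and regret scale one. The incumbent takes the first action, the candidate takes the second, and the cost vector is $((d_t)_+,(-d_t)_+)$. This realizes every sequence in $[-1,1]^T$.

**Guards.** An auditing and routing rule is an *$(\varepsilon,\alpha,h)$-guard* if, on every stream,

$$\mathbb P(G_T<-h)\le\alpha,\qquad \mathbb E[S_T-G_T]\le\varepsilon T. \tag{1}$$

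We omit $h$ when it is zero. The first condition then bounds the probability of a harmful endpoint in clipped regret.

A useful guard must be able to roll back. Compare the all-ones stream with one that changes to $-1$ in round $\lceil T/2\rceil$. An irreversible promotion taking effect by that round harms the second stream, so it has probability at most $\alpha$ on both. The first stream then forces $\varepsilon\ge(1-\alpha)/2$.

**Audit designs.** Audits are *independent with budget $K$* if they are confined to rounds selected by independent coins whose predeclared probabilities sum to at most $K$. The guard may see all coins in advance and may skip a selected round. On our two-action problem this includes every outcome-oblivious policy of Anonymous (2026), with or without a ledger cap.

More generally, a policy is *$(m,\mu)$-paced* if there are a fixed partition of the rounds into $m$ intervals and quotas $\nu_1,\dots,\nu_m$, determined by the seed, such that interval $j$ receives at most $\nu_j$ audits and

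$$\mathbb E z^{\nu_j}\le e^{\mu(z-1)}\qquad\text{for all }z\ge1. \tag{2}$$

Condition (2) holds for a deterministic quota of at most $\mu$, and for a sum of independent coins with mean at most $\mu$. Within its quota, the policy may react to outcomes.

A *calendar* is a random set of audit rounds drawn before deployment. Its joint law is unrestricted.

Throughout, $\alpha,\varepsilon\in(0,1/2]$, $\ell=\log(1/\alpha)$, and $c,C$ are positive absolute constants.

## 3 AUDIT DESIGN AND HARM CONTROL

### 3.1 Why Evenly Spread Audits Are Expensive

**Theorem 1 (Lower bound for paced audits).** *There is $c>0$ such that the following holds for every $(\varepsilon,\alpha,h)$-guard with*

$$\alpha\le c,\qquad \varepsilon\le c/\ell,\qquad 0\le h\le c/\varepsilon,\qquad T\ge\varepsilon^{-2}. \tag{3}$$

*(i) If the guard is $(m,\mu)$-paced, then $m\ge c/\alpha$ or $\mu\ge c/(\varepsilon^2\ell)$.*

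*(ii) If its audits are independent with budget $K$, then*

$$K\ge\frac{c}{\alpha\varepsilon^2\log(1/\alpha)}.$$

A guard that uses a slightly better candidate goes into deficit at some point with constant probability. If the advantage reverses just before that point, the deficit is unlikely to be recovered. The guard must therefore either spread the moment of deficit over order $1/\alpha$ intervals, or audit enough within one interval to notice a reversal. Independent coins cannot concentrate labels around a moment chosen at random.

### 3.2 Protecting a Cushion

Both upper bounds first earn a small gain and then protect it. The second task is inexpensive.

**Lemma 1 (Ramp).** *Let $\Lambda\ge2$ be an integer, let $0<w\le R\le n$, and put $p=2^9\Lambda^2n/R^2$. Suppose $w/R\ge\max\{p,2^{-\Lambda}\}$. There is a rule $\mathrm{Ramp}(n,R,w)$ for $n$ rounds, auditing by independent coins of rate $p$, with the following property on every stream. With probability at least $1-(\Lambda+3)e^{-\Lambda}$, it uses at most $2pn$ audits and*

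$$G_t\ge\max\{-w,\;S_t-R\}\qquad\text{for all }t\le n.$$

The ramp routes a small random share of rounds to the candidate. It doubles the permitted share whenever its gains can cover the added exposure. It uses a capped form of the Prod update (Cesa-Bianchi et al., 2007), whose use against a baseline follows Even-Dar et al. (2008) and Sani et al. (2014).

With independent coins, the initial gain can be earned by entering at a random threshold, a device familiar from perturbed-leader methods (Kalai & Vempala, 2005).

**Proposition 1 (Uniform coins nearly attain their lower bound).** *If $T\ge CL^2/(\alpha\varepsilon^2)$, there is an $(\varepsilon,\alpha)$-guard that audits by independent uniform coins and uses at most $CL^2/(\alpha\varepsilon^2)$ labels.*

### 3.3 The Clustered Calendar

**Theorem 2 (Harm control from a predeclared calendar).** *If $T\ge CL^9/(\alpha\varepsilon^2)$, there is an $(\varepsilon,\alpha)$-guard whose audits form a calendar. The calendar always contains at most*

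$$CL^8/\varepsilon^2$$

*rounds, and it contains every round with the same probability.*

For example, take $\varepsilon=T^{-1/5}$ and $\alpha=T^{-1/2}$ with $T$ large. Independent audits need $\Omega(T^{9/10}/\log T)$ labels, whereas the calendar uses $O(T^{2/5}\log^8T)$. This is consistent with the allocation results of Anonymous (2026), which concern detection. It shows that inclusion probabilities alone cannot identify a good design for harm control.

**Blocks.** Let $\Lambda=\lceil C_1L\rceil$ for a large absolute constant $C_1$. Let $J$ be the least integer with $\beta:=2^{-J}\le\varepsilon/(16\Lambda)$, and set

$$N=\lceil2\Lambda^3/\alpha\rceil,\qquad g=\lceil\beta T/N\rceil.$$

At level $j\in\{0,\dots,J\}$, cut time into consecutive blocks of $b_j=2^jg$ rounds. Number the complete blocks $1,\dots,n_j$, and put

$$\phi_j=2^j\beta,\qquad \kappa_j=24\Lambda/\phi_j,\qquad w_j=\frac{g}{8\Lambda\kappa_j}.$$

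Then $\kappa_j$ is an integer, $\phi_j\le1$, and $\phi_jn_j\le N$.

**Probes.** The *probe* of a level-$j$ block $I$ runs $\mathrm{Ramp}(b_j,g/4,w_j)$ on $I$ with its own coins. Its routing decisions are simulated unless the guard chooses to execute them. Let $\Gamma_I$ be their total gain. The probe also audits $128\Lambda4^j$ independent uniform rounds of $I$. It estimates $\Gamma_I$ by $\widehat\Gamma_I$, equal to $b_j$ times its average gain on these rounds.

The block is *marked* if $\widehat\Gamma_I\ge g/2$. We draw probe coins for all blocks, so every block has a mark status. The guard learns this status only for the blocks selected below.

**Anchors.** Each block independently becomes an *anchor* with probability $\pi=\Lambda/N$. For each level-$j$ block $z$ and each scale $k=0,\dots,\Lambda-1$, draw $\kappa_j$ backward and $\kappa_j$ forward offsets, independently and uniformly from $\{1,\dots,2^k\}$. If $z$ is an anchor, a backward offset $v$ selects block $z+1-v$ of the same level, and a forward offset selects block $z+v$. Indices out of range are ignored.

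The calendar consists of the audits of all selected probes, together with the audit coins for one final ramp.

**Firing.** At the end of its block, a level-$j$ anchor $z$ performs one test for each $u=1,\dots,z$. With $k=\lceil\log_2u\rceil$, it counts the backward offsets $v\le u$ of scale $k$ that select a marked block. The test passes if this count is at least $\kappa_j\phi_ju/2^{k+1}$. The anchor *fires* if all its tests pass. Let $\tau_j$ be the first round at which a level-$j$ anchor fires, or $\infty$ if none does.

**Routing.** The guard has three stages.

1. Use the incumbent until an anchor fires. Adopt that anchor, breaking ties arbitrarily.
2. Execute the probes on its selected forward blocks, and use the incumbent elsewhere. Stop when one of these blocks ends and is marked, or when an anchor of another level has fired. Call this time $\zeta$.
3. Run $\mathrm{Ramp}(T,\varepsilon T/4,g/4)$ on the remaining rounds.

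The analysis rests on *dense* blocks, those at which every backward window contains a prescribed fraction of marked blocks. Only dense anchors fire. If another dense block follows, its backward windows are forward windows of the anchor, so the guard soon executes a marked probe. That one probe repays all earlier losses. At any fixed time, only the last dense block of each level can leave the guard in deficit, and that block is rarely an anchor.

The label cost is the same at every level. Up to logarithms, there are $1/\phi_j$ anchors, each selects $1/\phi_j$ probes, and each probe costs $4^j$ labels. The product is $\beta^{-2}$.

Sampling at dyadic distances from a point comes from monotonicity testing (Ergün et al., 2000; Ailon et al., 2007). Our count of dense blocks is the discrete form of Riesz's rising sun lemma. Drucker (2013) uses past densities to choose a safe moment in a fully observed adversarial sequence.

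### 3.4 Limits for Every Audit Policy

**Theorem 3 (Reacting to outcomes saves only logarithms).** *For a sufficiently small $c>0$, assume (3). Every $(\varepsilon,\alpha,h)$-guard that always uses at most $K$ audits satisfies*

$$K\ge\frac{c\log(1/\alpha)}{\varepsilon^2},\qquad T\ge\frac{c}{\alpha\varepsilon^2\log(1/\alpha)}.$$

Both requirements of Theorem 2 are thus necessary in this range, up to powers of $L$.

The tolerance in (3) is also nearly the largest for which Theorem 1 can hold. Take $\Lambda=\lceil C_1\log(T/(\alpha\varepsilon))\rceil$ in Lemma 1, and suppose $h\ge2^{10}\Lambda^2/\varepsilon$ and $T\ge2^{11}\Lambda^2/\varepsilon^2$. Then $\mathrm{Ramp}(T,\varepsilon T/2,2^{10}\Lambda^2/\varepsilon)$ is an $(\varepsilon,\alpha,h)$-guard with independent audits of budget $O(\Lambda^2/\varepsilon^2)$.

## 4 CONCLUSION

Under exogenous drift, and in the parameter ranges above, controlling harmful endpoints costs about $1/(\alpha\varepsilon^2)$ labels with independent audits and about $1/\varepsilon^2$ with the best design. A nearly optimal design can be fixed before deployment. The separation concerns zero or small harm tolerance. Our guards switch models often, and their constants and logarithmic powers are not optimized for practical use. The label cost under a limit on model changes remains open.

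## A PROOFS

**Standing notation.** For an interval $I$, write $S(I)=\sum_{t\in I}d_t$. A ramp started during deployment uses coins independent of its starting time. We apply Lemma 1 to it conditionally on that time, padding the stream with zeros.

### A.1 Auxiliary results

**Fact A.1** (Ville, 1939; Boucheron et al., 2013).

(a) A nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

(b) Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

(c) The average of $s$ independent variables in $[-1,1]$ differs from its mean by more than $x$ with probability at most $2e^{-sx^2/2}$.

**Lemma A.2 (Linear boundary).** *Let $\xi_t$ be martingale differences with $|\xi_t|\le b$ and conditional variance at most $bv_t$, where $v_t$ is predictable. For $0<\theta\le1$, with probability at least $1-e^{-\Lambda}$, all partial sums satisfy*

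$$\sum\xi_t\le\theta\sum v_t+b\Lambda/\theta.$$

*Proof.* Put $\lambda=\theta/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda\sum\xi_t-\lambda\theta\sum v_t)$ is a supermartingale. Apply Fact A.1(a). □

**Lemma A.3 (Capped Prod).** *Suppose $\eta>0$, $|\eta x_t|\le1/2$, $r_1=1$, and $r_{t+1}=\min\{1,r_t(1+\eta x_t)\}$. Then all partial sums satisfy*

$$\sum r_tx_t\ge-1/\eta,\qquad \sum(1-r_t)x_t\le\eta\sum x_t^2.$$

*Proof.* Summing $r_{t+1}-r_t\le\eta r_tx_t$ gives the first bound. The function $\Phi(r)=r-\log r$ is minimized at $1$, so capping does not increase it. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\Phi(r_{t+1})-\Phi(r_t)\le-\eta(1-r_t)x_t+\eta^2x_t^2.$$

The left side has nonnegative partial sums because $r_1=1$. □

### A.2 Proof of Theorems 1 and 3 (lower bounds)

Put

$$\theta=4000\varepsilon,\qquad H=\lceil2/\theta\rceil,\qquad \rho=\frac{1+\theta}{1-\theta},\qquad q=\frac1{2000}.$$

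For small enough $c$, condition (3) gives $h\le1/\theta$, $2\theta\ell\le1$, $\ell\ge4$, and $2\theta\le\log\rho\le3\theta$.

Consider an $(m,\mu)$-paced guard with intervals $I_1,\dots,I_m$. Under $P$, the $d_t$ are independent signs with mean $\theta$. Under $Q_j$, their mean changes to $-\theta$ at the start of $I_j$ and stays there. By averaging, (1) holds under all these laws. Let $\sigma$ be the first time at which $G_t=-H$.

*Step 1 (the guard goes into deficit).* Let $D=\sum_ta_t$ and $k=\lceil\theta^{-2}\rceil\le T/2$. By (1), $\theta\,\mathbb E_P[T-D]\le\varepsilon T$. Markov's inequality gives $P(D<k)\le2\varepsilon/\theta=q$.

Each $a_t$ is chosen before $d_t$. The successive routed outcomes, continued by fresh signs after the horizon, are therefore i.i.d. with mean $\theta$. By the central limit theorem, the probability that the first $k$ of them sum to at most $-H$ tends, as $\theta\to0$, to the standard normal probability of $(-\infty,-3]$. This limit exceeds $2q$. Hence, for small $c$,

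$$P(\sigma\le T)\ge q. \tag{4}$$

*Step 2 (a deficit after a reversal persists).* Under $Q_j$, the process $\rho^{G_t}$ is a martingale from the start of $I_j$, because $\mathbb E\rho^{d_t}=1$. On $\{\sigma\in I_j\}$, the conditional probability of $G_T\ge-h$ is at most $\rho^{-(H-h)}\le e^{-2}$. The harm constraint thus gives

$$Q_j(\sigma\in I_j)\le2\alpha. \tag{5}$$

*Step 3 (change of measure).* Consider the filtration generated by the seed and by the outcomes of rounds that are audited or routed. The time $\sigma$ is a stopping time for it. Put $B_t=A_t(1-a_t)$. On $\{\sigma\in I_j\}$, the likelihood ratio of $P$ to $Q_j$ at time $\sigma$ is $\rho$ raised to the power

$$\sum_{t\in I_j,\,t\le\sigma}a_td_t+\sum_{t\in I_j,\,t\le\sigma}B_td_t.$$

The first sum is negative, since $G$ reaches a new minimum at $\sigma$. Let $W_j$ be the largest partial sum of $B_td_t$ from the start of $I_j$ to a round in $I_j$. By (5), for every $x>0$,

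$$P(\sigma\in I_j)\le2\alpha e^{3\theta x}+P(W_j>x). \tag{6}$$

*Step 4 (a quota limits the evidence).* Fix $\lambda\in[\theta,1]$ and let $z=\mathbb E_Pe^{\lambda d_t}$. Then $1\le z\le1+\lambda\theta+\lambda^2\le1+2\lambda^2$. Given the seed, $\exp(\lambda\sum B_td_t)\,z^{-\sum B_t}$ is a martingale on $I_j$, and $\sum B_t\le\nu_j$. Fact A.1(a) and (2) give

$$P(W_j>x)\le e^{-\lambda x}\,\mathbb Ez^{\nu_j}\le e^{-\lambda x+2\lambda^2\mu}.$$

Summing (6) over $j$ and using (4),

$$q\le m\left(2\alpha e^{3\theta x}+e^{-\lambda x+2\lambda^2\mu}\right). \tag{7}$$

*Step 5 (Theorem 1).* Let $\mu^*=1/(8\theta^2\ell)$. If $\mu\le\mu^*$, take $x=1/\theta$ and $\lambda=2\theta\ell$ in (7). This yields $q\le m(2e^3+1)\alpha\le42m\alpha$, proving (i).

For (ii), note that $\mu^*\ge\ell/2\ge2$. Greedily cut time into maximal intervals whose audit probabilities sum to at most $\mu^*$. Every interval but the last has sum at least $\mu^*-1\ge\mu^*/2$. The policy is thus $(m,\mu^*)$-paced with $m\le1+2K/\mu^*$, and

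$$K\ge\frac{\mu^*}{2}\left(\frac{q}{42\alpha}-1\right).$$

This gives (ii) for small $c$.

*Step 6 (Theorem 3).* A guard with at most $K$ audits is $(1,K)$-paced. Suppose $K\le\ell/(24\theta^2)$. Taking $\lambda=\theta$ and $x=\ell/(6\theta)$ in (7) gives $q\le2\alpha^{1/2}+\alpha^{1/12}$, which is false for small $c$. This proves the label bound.

Every guard also has independent audits with budget $T$: select every round with probability one and skip the unwanted audits. Theorem 1(ii) then gives the horizon bound. □

### A.3 Proof of Lemma 1 (ramp)

*Step 1 (the rule).* Set

$$\theta=\frac R{8n},\qquad \eta=\frac{p\theta}{2\Lambda}=\frac{32\Lambda}{R},\qquad Z_t=\frac{A_td_t}{p},\qquad x_t=Z_t-\theta.$$

Then $|\eta x_t|\le\theta/\Lambda\le1/2$. Phase $k=0,1,\dots$ has exposure $\gamma_k=\min\{1,2^kw/R\}\ge p$. At its start, reset $r_t=1$ and then follow the update of Lemma A.3. Route with probability $\gamma_kr_t$, independently of $A_t$.

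If $\gamma_k<1$, end the phase as soon as its sum of $r_tx_t$ reaches $3/\eta$. There are at most $\Lambda$ such phases. The phase with exposure one never ends.

*Step 2 (the floor).* In phase $k$, the variables $\xi_t=\gamma_kr_tZ_t-a_td_t$ are martingale differences. With $b=2\gamma_k/p$, they satisfy $|\xi_t|\le b$, and their conditional variance is at most

$$\gamma_k^2r_t^2/p+\gamma_kr_t\le b\,\gamma_kr_t.$$

Apply Lemma A.2 conditionally on the start of the phase. Except with probability $e^{-\Lambda}$, all partial sums within the phase obey

$$\sum a_td_t\ge\gamma_k\left(\sum r_tx_t-1/\eta\right).$$

By Lemma A.3, the gain of the phase is always at least $-2\gamma_k/\eta$. On completion it is at least $2\gamma_k/\eta$. If this holds in all phases, then throughout phase $k$,

$$G_t\ge\frac2\eta\Big(\sum_{i<k}\gamma_i-\gamma_k\Big)\ge-\frac{2\gamma_0}\eta\ge-w.$$

*Step 3 (the shortfall).* Let $\gamma(t)$ be the exposure in round $t$. Apply Lemma A.2 to $(1-a_t)d_t-(1-\gamma(t)r_t)Z_t$, with $b=2/p$ and $v_t=1$. Except with probability $e^{-\Lambda}$, for all $t$,

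$$S_t-G_t\le\sum_{s\le t}(1-\gamma(s)r_s)x_s+2\theta n+1/\eta.$$

Write $(1-\gamma r)x=(1-r)x+(1-\gamma)rx$. By Lemma A.3, the first terms sum to at most $\eta\sum x_s^2$. The second terms sum to at most $4/\eta$ in each phase with $\gamma<1$, and they vanish when $\gamma=1$.

Since $pn\ge3\Lambda$, Fact A.1(b) bounds the number of audits by $2pn$, except with probability $e^{-\Lambda}$. In that case $\sum x_s^2\le4n/p+2\theta^2n\le5n/p$, so $\eta\sum x_s^2\le2\theta n$. Therefore

$$S_t-G_t\le4\theta n+(4\Lambda+1)/\eta\le R/2+5R/32\le R.$$

We have excluded at most $\Lambda+3$ events, each of probability at most $e^{-\Lambda}$. □

### A.4 Proof of Proposition 1 (uniform coins)

*Step 1 (the rule).* Take $\Lambda=\lceil C_1L\rceil$ with $(\Lambda+5)e^{-\Lambda}\le\alpha\varepsilon/8$ and $2^{-\Lambda}\le\alpha/8$. Put

$$\theta=\varepsilon/4,\qquad R=\theta T,\qquad w=\alpha R/8,\qquad p'=\frac{\Lambda}{\theta w}.$$

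The horizon condition ensures that $p'\le1$ and that Lemma 1 applies to $\mathrm{Ramp}(T,R,w)$. Using coins $A'_t$ of rate $p'$, form $X_t=\sum_{s\le t}(A'_sd_s/p'-\theta)$. Its upward steps are at most $1/p'\le w$.

Draw $U$ uniformly from $(0,R]$. Use the incumbent until the first time $\sigma$ with $X_\sigma\ge U$. Then use the candidate until the first time $\zeta$ with $X_\zeta\ge X_\sigma+2w$. Then run the ramp, with separate coins of its rate $p$.

The union of the two coin families is independent uniform auditing. Its mean size is at most $(p+p')T=O(L^2/(\alpha\varepsilon^2))$. A cap at twice this bound changes the run with probability at most $e^{-\Lambda}$. We analyze the uncapped run and count this as a failure.

*Step 2 (harm).* Apply Lemma A.2 after $\sigma$ to $A'_td_t/p'-d_t$, with $b=1/p'$ and $v_t=1$. Except with probability $e^{-\Lambda}$, it gives $G_\zeta\ge X_\zeta-X_\sigma-w\ge w$ whenever $\zeta\le T$. A successful ramp then keeps $G_T\ge0$.

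If $\sigma>T$, then $G_T=0$. The remaining event $\sigma\le T<\zeta$ forces $U\le\max_{t\le T}X_t<U+3w$. Since $U$ is independent of $X$, this has probability at most $3w/R=3\alpha/8$. Including failures, harm has probability below $\alpha$.

*Step 3 (shortfall).* Optional stopping gives $\mathbb ES_{\sigma\wedge T}\le\mathbb EX_{\sigma\wedge T}+\theta T\le2R+w$. Nothing is missed between $\sigma$ and $\zeta$. The ramp adds at most $R$, and failures add at most $2T\cdot\alpha\varepsilon/8\le\varepsilon T/8$. The total is below $\varepsilon T$. □

### A.5 Proof of Theorem 2 (clustered calendar)

*Step 1 (parameters).* The total number of blocks is at most

$$M:=2N/\beta\le192\Lambda^4/(\alpha\varepsilon).$$

Choose $C_1$ so large that

$$\Lambda\ge6,\qquad M\le2^\Lambda,\qquad 10\Lambda M^2e^{-\Lambda}\le\alpha\varepsilon/8. \tag{8}$$

In particular, $J+1\le\Lambda$ and $n_j\le2^{\Lambda-1}$, so every scale used in a test is available. For large $C$, the horizon condition gives

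$$\beta g\ge\beta^2T/N\ge2^{19}\Lambda^4,\qquad g\le2\beta T/N. \tag{9}$$

For a level-$j$ probe, the ratio $w/R$ in Lemma 1 is $2^j\beta/(48\Lambda^2)$, and the audit rate is $2^{13}\Lambda^22^j/g$. For the final ramp these are $g/(\varepsilon T)$ and $2^{13}\Lambda^2/(\varepsilon^2T)$. Both ratios lie in $[1/M,1]$, and by (9) each is at least its audit rate. Lemma 1 therefore applies to every ramp used.

*Step 2 (a good event).* Call block $z$ of a level *$\phi$-dense* if, for every $u=1,\dots,z$, at least $\phi u$ of the blocks $z-u+1,\dots,z$ are marked. Let $\mathcal E$ be the event that the following hold at every level $j$.

- **(E1)** Every probe satisfies the conclusion of Lemma 1 and has $|\widehat\Gamma_I-\Gamma_I|\le g/8$.
- **(E2)** Every $\phi_j$-dense anchor fires. Every anchor that fires is $\phi_j/4$-dense.
- **(E3)** If $z$ is an anchor and $z'>z$ is $\phi_j/4$-dense, a forward offset of $z$ selects a marked block in $(z,z']$.
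- **(E4)** If at least $N$ blocks are $\phi_j$-dense, one of the first $N$ of them is an anchor.
- **(E5)** There are at most $6\Lambda/\phi_j$ anchors. The final ramp satisfies the conclusion of Lemma 1, and its coins select at most $2^{14}\Lambda^2/\varepsilon^2$ of the $T$ rounds.

By Lemma 1 and Fact A.1(c), each probe violates (E1) with probability at most $(\Lambda+5)e^{-\Lambda}$.

For (E2)–(E4), condition on all probe coins. This fixes the marks and leaves anchors and offsets independent.

Consider the test of block $z$ at length $u$, and put $\mu=\kappa_j\phi_ju/2^k\ge12\Lambda$. Its count is binomial and its threshold is $\mu/2$. If the window contains at least $\phi_ju$ marked blocks, the mean is at least $\mu$. If it contains fewer than $\phi_ju/4$, the mean is at most $\mu/4$. In either case, Fact A.1(b) bounds the probability of the wrong verdict by $e^{-\Lambda}$.

For (E3), put $u=z'-z$. Density of $z'$ gives at least $\phi_ju/4$ marked blocks in $(z,z']$. Each forward offset of scale $\lceil\log_2u\rceil$ hits one with probability at least $\phi_j/8$. All $\kappa_j$ of them miss with probability at most $e^{-3\Lambda}$.

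At each level, (E4) fails with probability at most $(1-\pi)^N\le e^{-\Lambda}$. The expected number of anchors is $\pi n_j\le\Lambda/\phi_j$, so Fact A.1(b) and Lemma 1 control (E5). A union bound gives

$$\mathbb P(\mathcal E^c)\le\big(M(\Lambda+5)+2M^2+3\Lambda+4\big)e^{-\Lambda}\le\alpha\varepsilon/8. \tag{10}$$

Property (E1) has three consequences:

- A block with $S(I)\ge g$ has $\Gamma_I\ge3g/4$ and is marked.
- A marked block has $\Gamma_I\ge3g/8$.
- The probes executed in stage 2, including an interrupted one, lose at most $\Lambda\kappa_jw_j=g/8$ in total.

*Step 3 (harm).* Work on $\mathcal E$. If no anchor fires, then $G_T=0$. If stage 2 ends with a marked probe, then $G_\zeta\ge3g/8-g/8=g/4$. The final ramp loses at most $g/4$, so $G_T\ge0$.

In the remaining case, let $z$ be the adopted anchor and $j$ its level. Put

$$s=\min\Big\{T,\ \min_{i\ne j}\tau_i\Big\}.$$

The anchor has fired by time $s$, and none of its marked forward blocks has ended by then. Let $z_j(t)$ denote the last $\phi_j/4$-dense block of level $j$ completed by time $t$, if there is one. By (E2), $z$ is $\phi_j/4$-dense. By (E3), no later such block is complete at time $s$. Hence $z=z_j(s)$.

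Harm on $\mathcal E$ therefore requires that one of the blocks

$$z_j(T),\qquad z_j(\tau_i\wedge T)\quad(i\ne j),\qquad j=0,\dots,J,$$

be an anchor. For fixed $j$, these blocks are determined by the probe coins and by the anchors and offsets of the other levels. They are independent of the level-$j$ anchor indicators. Without conditioning on $\mathcal E$, each is thus an anchor with probability at most $\pi$. By (10),

$$\mathbb P(G_T<0)\le(J+1)^2\pi+\mathbb P(\mathcal E^c)\le\Lambda^3/N+\alpha\varepsilon/8\le\alpha.$$

*Step 4 (many marks force many dense blocks).* At level $j$, let $F_z$ be the number of marked blocks among the first $z$, minus $\phi_jz$, with $F_0=0$. Block $z$ is $\phi_j$-dense exactly when $F_z\ge F_y$ for all $y<z$. The running maximum of $F$ increases only at such blocks, and by at most one each time. At least $F_z$ of the first $z$ blocks are therefore $\phi_j$-dense. Since $\phi_jn_j\le N$, every prefix satisfies

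$$\#\{\phi_j\text{-dense blocks}\}\ge\#\{\text{marked blocks}\}-N. \tag{11}$$

Now let $s=\zeta\wedge T$, with $\zeta=\infty$ if stage 3 is never reached. We claim that, on $\mathcal E$, every level completes at most $2N+1$ marked blocks by time $s$.

Otherwise, by (11), some level $j$ completes at least $N+2$ blocks that are $\phi_j$-dense. By (E4) and (E2), this level fires no later than the end of the $N$th of them. If the adopted anchor belongs to another level, then $\zeta\le\tau_j<s$. If it belongs to level $j$, then (E3) ends stage 2 no later than the end of the $(N+1)$th dense block, so again $\zeta<s$. Both cases contradict $s\le\zeta$.

*Step 5 (few marks imply little missed gain).* On $\mathcal E$, every block $I$ satisfies

$$S(I)\le g\big(1+\#\{\text{marked blocks contained in }I\}\big), \tag{12}$$

where the count ranges over all levels and includes $I$ itself. At level zero this follows from $|I|=g$. An unmarked block has $S(I)<g$. For a marked block at a higher level, add the bounds for its two halves; its own mark pays for the extra $g$. This proves (12) by induction.

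The rounds $1,\dots,s$ split into at most $n_J\le N$ top-level blocks, at most $J$ lower-level blocks, and fewer than $g$ further rounds. By (12), Step 4 and (9),

$$S_s\le g\big(N+J+1+(J+1)(2N+1)\big)\le4\Lambda Ng\le8\Lambda\beta T\le\varepsilon T/2.$$

Also $G_s\ge-g/8\ge-\varepsilon T/16$, and the final ramp adds at most $\varepsilon T/4$ to the shortfall. Outside $\mathcal E$, we have $S_T-G_T\le T$. Hence

$$\mathbb E[S_T-G_T]\le\left(\tfrac12+\tfrac1{16}+\tfrac14+\tfrac18\right)\varepsilon T<\varepsilon T.$$

*Step 6 (the label count).* On $\mathcal E$, level $j$ has at most $6\Lambda/\phi_j$ anchors. Each selects at most $2\Lambda\kappa_j$ probes, and each probe uses $O(\Lambda^24^j)$ audits. The level therefore uses

$$O(\Lambda^54^j/\phi_j^2)=O(\Lambda^5/\beta^2)$$

audits. Summing over levels and adding the final ramp gives $O(\Lambda^8/\varepsilon^2)$.

A fixed level-$j$ block is selected with probability at most $2\Lambda\kappa_j\pi$. Indeed, for each offset slot, the probabilities of reaching that block from the possible anchors sum to at most one. Its probe audits a fixed round with probability $O(\Lambda^22^j/g)$, independently of selection. Since $Ng\ge\beta T$, the product is $O(\Lambda^5/(\beta^2T))$.

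There is consequently an integer $K_0=O(L^8/\varepsilon^2)$ such that the calendar has size at most $K_0$ on $\mathcal E$, and every inclusion probability is at most $K_0/T$. The horizon condition ensures $K_0<T$. If the drawn calendar is larger than $K_0$, discard it and use the incumbent throughout. This changes the guard only outside $\mathcal E$, so Steps 3 and 5 remain valid.

*Step 7 (equal inclusion probabilities).* Let $q_t\le K_0/T$ be the resulting inclusion probabilities, and put

$$y_t=\frac{K_0/T-q_t}{1-q_t}\in[0,K_0/T].$$

Place half-open intervals of lengths $y_1,\dots,y_T$ end to end. Draw an independent uniform $U\in[0,1)$, and add round $t$ to the calendar if its interval meets $U+\mathbb Z$. This adds at most $K_0$ rounds, and it adds round $t$ with probability $y_t$. The guard ignores the added labels.

Every round is now audited with probability $q_t+(1-q_t)y_t=K_0/T$. The calendar has at most $2K_0$ rounds, and none of the draws defining it depends on the stream. □
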